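# REFERENCE-FREE PHASE RETRIEVAL WITH NEAR MINIMAL DFT SIZE: A FOLDED NESTED SAMPLING APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small a single DFT can be if its magnitudes are to determine every vector in $\mathbb C^N$ with at most $t$ zero entries. The entries may be placed on any array, but no mask or known reference is allowed. For $t=0$, the Partial Nested Fourier Sampler (PNFS) of Qiao and Pal has size $4N-5$. We show that size $3N-1$ suffices for $N\ge4$, and that $3N-2$ is necessary. For $4\log_2N+10\le t\le (N-2)/6$, the minimal size is shown to be $3N+\Theta(t)$. The new sampler lets the two cross terms of the autocorrelation alias onto each other, and separates them by a polynomial square root. A variant of size $(3+\epsilon)N$ has polynomial noise gain, for fixed $\epsilon$, on signals in which three prescribed entries are at least inverse polynomial relative to the norm.

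***Index Terms***— Phase Retrieval, Nested Sampling, Aliasing, Difference Sets, Lower Bounds.

## 1. INTRODUCTION

The number of phaseless measurements needed in $\mathbb C^N$ depends on which signals must be recovered. Almost all signals can be recovered from $2N$ measurements and no fewer [3, 4], whereas all signals require $4N-O(\log N)$ [5]. In between lie guarantees with an explicit exceptional set. Freely chosen vectors recover every signal with a non zero first entry from $3N-2$ measurements [6]. With known offsets, the minimal number is $3N$ [7]. Three masked DFTs recover all signals with non vanishing spectrum [8], and one DFT of size about $2N$ suffices if an impulse that dominates the signal is appended [9].

Less is known for one DFT without masks or references. Generic signals are conjectured to be recoverable on most supports of density up to $1/2$ [10]. For *all* signals without zero entries, the smallest published size that we know is $4N-5$, attained by the PNFS [2]. In [1], Qiao and Pal build a stable sparse phase retrieval algorithm on this sampler. They handle zero entries by appending a random combination of the signal.

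This paper determines how far the size of the sampler can be reduced. We construct a *folded* sampler of size $3N-1$, which is within one measurement of optimal. We then show that $t\le(N-2)/6$ zeros at unknown positions can be tolerated deterministically with $O(t)$ extra measurements, and that $t-O(\log N)$ extra measurements are necessary. Finally, we prove that an array which determines all signals without zeros can have fewer than $4N-5$ distinct lags only by overlapping its own mirror image, in proportion to the saving. These results concern the size of the DFT. They do not lower the $O(s\log N)$ rate of [1] for very sparse signals.

## 2. PROBLEM SETTING AND REVIEW OF NESTED FOURIER SAMPLERS

### 2.1. Problem Setting

Intervals $[p,q]$ consist of integers. A sampler of size $M$ is specified by a set $D\subset[0,M-1]$ of $N$ exponents. We identify $\mathbf x\in\mathbb C^N$ with $x(z)=\sum_{d\in D}x_dz^d$ and observe
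$$y_i=|x(z_i)|^2,\qquad z_i=e^{j2\pi i/M},\quad 0\le i<M. \tag{1}$$
The signal is *determined* if every vector in $\mathbb C^N$ with the same measurements equals $e^{j\phi}\mathbf x$ for some $\phi$. Let $M^\star(N,t)$ be the smallest size of a sampler that determines every signal with at most $t$ zero entries.

### 2.2. Limitations of the PNFS

After a shift, the PNFS has $D=[0,N-2]\cup\{2N-3\}$. Its autocorrelation consists of three disjoint parts. Two of them hold the products of the last entry with the other entries, and their conjugates. The third occupies $2N-3$ lags, but is needed only to fix one real scale factor. Moreover, a single zero in the last entry destroys the decoupling.

The sampler below recovers half of the signal from the third part. The other two parts can then share the same lags.

## 3. PHASE RETRIEVAL USING FOLDED NESTED SAMPLERS

**Definition 1. (Rigid set)** *A set $X\subset[0,\ell-1]$ with $|X|>t$ is $t$-rigid if the following holds. Let $Q,\tilde Q$ be polynomials supported in $X$, where $Q$ has at most $t$ zero coefficients on $X$. If $\tilde Q/Q$ is a ratio of polynomials of degree at most $t$, then it is constant.*

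A non constant rational function of $z^{t+1}$ has degree at least $t+1$. Hence
$$X=\{0,t+1,\dots,t(t+1)\} \tag{2}$$
is $t$-rigid, with $\ell=t^2+t+1$.

**Definition 2. (Folded Nested Fourier Sampler)** *Let $X\subset[0,\ell-1]$ be $t$-rigid, $g=\ell+t$ and $n\ge4g-1$. The Folded Nested Fourier Sampler (FNFS) has size $M=3n+t+2$ and exponents $D=A\cup[2n+1,2n+1+t]$, where*
$$A=[0,\ell-1]\cup(g+X)\cup[2g,n-2g]\cup[n-t,n].$$
*Its anchors are the entries on $g+X$, $[n-t,n]$ and $[2n+1,2n+1+t]$.*

Counting exponents gives $n=N+3\ell+2t-|X|-3$. The FNFS therefore exists for every $N\ge\ell+|X|+2t+2$, and
$$M=3N+9\ell+7t-3|X|-7. \tag{3}$$
For $t=0$ and $X=\{0\}$, it is simply
$$D=\{0,1,\dots,N-3\}\cup\{N-1,\,2N-1\},\qquad M=3N-1. \tag{4}$$

### 3.1. A Square Root Based Algorithm for the FNFS

Write $x=a+z^{2n+1}b$, with $a$ supported in $A$ and $\deg b\le t$. Define the reversed polynomials
$$a^*(z)=z^n\overline{a(1/\bar z)},\qquad b^*(z)=z^t\overline{b(1/\bar z)}.$$
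If $z^M=1$, then $z^{-n-t-1}=z^{2n+1}$, and so
$$z^n|x(z)|^2=T(z)+z^{2n+1}R(z), \tag{5}$$
where
$$T=aa^*+z^{n-t}bb^*,\qquad R=ab^*+ba^*.$$
Since $\deg T\le2n$ and $\deg R\le n+t$, the two terms in (5) occupy disjoint degrees below $M$.

Modulo $z^{2g}$ we have $a\equiv P+z^gQ$ and $a^*\equiv U$. Here $\deg P<\ell$, $Q$ is supported in $X$, and $\deg U\le t$. Write $T\equiv T_0+z^gT_1$ and $R\equiv R_0+z^gR_1$, with all four blocks of degree below $g$. As $g=\ell+t>2t$ and $n-t\ge2g$,
$$T_0=PU,\quad T_1=QU,\quad R_0=bU+Pb^*,\quad R_1=Qb^*. \tag{6}$$

The algorithm has four steps.

1. Obtain $T$ and $R$ from (5) by an inverse DFT.
2. Cancel the term containing $P$ by forming $V=R_0-T_0R_1/T_1$. By (6), $V=bU$.
3. Find a non zero solution of the linear system $\tilde QV=\tilde bT_1$, with $\tilde Q$ supported in $X$ and $\deg\tilde b\le t$. Scale it so that $\tilde Q\tilde b^*=R_1$, and take $b=\tilde b$.
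4. Solve
$$F^2=R^2-4bb^*\left(T-z^{n-t}bb^*\right) \tag{7}$$
for the polynomial $F$ whose coefficients in degrees $g,\dots,2g-1$ are those of $R_1$. Return $b$ and $a=(R+F)/(2b^*)$.

Step 3 is the cross-relation method of blind channel identification [11]. The two-fold ambiguity behind (7) is familiar from interference measurements with a known reference [12]. Here the reference $b$ is itself unknown, and (6) resolves both difficulties.

**Theorem 1.** *If at most $t$ anchors of $\mathbf x$ vanish, the FNFS determines $\mathbf x$. The algorithm recovers it with polynomially many arithmetic operations and square roots.*

*Proof.* Each of $Q,U,b$ contains more than $t$ anchors, so none of them is zero. Hence $T_1\ne0$ and $R_1\ne0$.

The system in Step 3 is equivalent to $\tilde Q/Q=\tilde b/b$. By rigidity, its solutions are the multiples $\lambda(Q,b)$. The scaling condition reads $|\lambda|^2R_1=R_1$, so $b$ is found up to a phase.

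The right side of (7) equals $(ab^*-ba^*)^2$. The second block of $ab^*-ba^*$ is $R_1\neq0$, so Step 4 selects this root, and $R+F=2ab^*$. Replacing $b$ by $\lambda b$ with $|\lambda|=1$ replaces $a$ by $\lambda a$.

Any other signal with the same data satisfies the same identities with the same $T$ and $R$. It therefore equals the output up to a phase. □

### 3.2. Rigid Sets of Linear Length

The set (2) costs $O(t^2)$ measurements. To reach $O(t)$, we count the sets that fail to be rigid. We use Bézout's inequality [13]: if $Z$ is an irreducible complex affine variety and $f$ is a polynomial of degree at most two, then the degrees of the components of $Z\cap\{f=0\}$ sum to at most $2\deg Z$.

**Lemma 1.** *Let $K=10^{11}$. For every $t\ge1$ there is a $t$-rigid set with $|X|=4t$ and $\ell=4Kt$.*

*Proof.* Put $m=4t$. Suppose that an $m$-element set $X$ is not rigid, as witnessed by $Q,\tilde Q$. Choose a basis $p,p'$ of their span in which $p'$ vanishes to higher order at the origin. The supports of $p,p'$ lie in $X$ and cover all but at most $t$ of its elements.

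The ratio $p'/p$ is a Möbius transform of $\tilde Q/Q$, so it has degree at most $t$. After scaling $p'$, we can therefore write $p'=z^dq$ with $1\le d\le t$ and
$$uq=wp,\qquad u(0)=w(0)=1,\qquad \deg u,\deg w\le t.$$
Comparing coefficients gives
$$q_k-p_k=G_k:=\sum_{i=1}^t(w_ip_{k-i}-u_iq_{k-i}),\qquad 0\le k<\ell. \tag{8}$$
Let $J=\{k:p_kq_k\neq0\}$, which is contained in $X\cap(X-d)$. We fix $d$ and distinguish two cases.

*Case 1: $|J|>m/2$.* Then $X$ splits into fewer than $m/2$ maximal progressions of step $d$. Their starting points and lengths can be chosen in at most $(2eK)^{m/2}2^m$ ways.

*Case 2: $|J|\le m/2$.* There are at most $(2eK)^{m/2}$ choices of $J$. We claim that each allows at most $6^{2m+2t}$ pairs $(\operatorname{supp}p,\operatorname{supp}q)$.

Build a tree whose nodes at depth $k$ are irreducible varieties in the variables $u_i,w_i$ and $p_i,q_i$ ($i<k$). The root is $\mathbb C^{2t}$. The children of a node $Z$ are obtained by adjoining $(p_k,q_k)$ as follows.

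- If $k\in J$, there is one child, in which $p_k$ is free and $q_k=p_k+G_k$. The dimension rises by one.
- If $k\notin J$ and $G_k$ vanishes identically on $Z$, the only child is $Z\times\{(0,0)\}$. Call this step *passive* and all other steps *active*.
- Otherwise, the children are the graph of $(-G_k,0)$, the graph of $(0,G_k)$, and the components of $(Z\cap\{G_k=0\})\times\{(0,0)\}$. The graphs keep the dimension, and the components lower it by one.

Every solution of (8) with the given $J$ follows a path which records whether each $p_k$ and $q_k$ is zero. In the third kind of step, it enters a graph exactly when $G_k\neq0$ at that solution.

Such a path has $|J|$ steps that raise the dimension. It has at most $2m-2|J|$ graph steps, and at most $2t+|J|$ steps that lower the dimension. Thus it has at most $2m+2t$ active steps.

By Bézout's inequality, the children at an active step have total degree at most $6\deg Z$. Give a node reached after $h$ active steps the weight $6^{-h}\deg Z$. The weights at each depth sum to at most one, while each leaf reached by a solution has weight at least $6^{-2m-2t}$. This proves the claim.

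The remaining at most $t$ elements of $X$ can be chosen in at most $(4eK)^{m/4}$ ways. Summing over $d$ and both cases, and using $2t\le2^{m/4}$, the number of non rigid sets is at most
$$2t\,(2eK)^{m/2}(4eK)^{m/4}6^{5m/2}\le(445K^{3/4})^m<K^m\le\binom{\ell}{m}.\qquad\square$$

**Theorem 2.** *If $t\ge0$ and $N\ge(t+2)^2$, an explicit FNFS gives*
$$M^\star(N,t)\le3N+9t^2+13t-1.$$
*If $1\le t\le(N-2)/6$, then $M^\star(N,t)\le3N+c_0t$, where $c_0$ is a universal constant.*

*Proof.* The first bound follows from Theorem 1, (2) and (3). For the second, use the set of Lemma 1 to build the FNFS with $N'=\max(N,\ell+6t+2)$ exponents. Delete $N'-N\le\ell$ exponents from $[0,\ell-1]$. None of them is an anchor, so Theorem 1 still applies, and (3) gives $M\le3N+12\ell$. □

The second bound is non constructive, and its constant has not been optimized.

*Remark 1.* For $t=0$, the sizes $M=3N-1+k$ with $k=1,2$ are also attainable. Take $n=N-1\ge3$ and $A=[0,n]\setminus\{n-k\}$. Then (5) holds with $R=z^k\bar ba+ba^*$. The products $a_0\bar a_n$, $b\bar a_n$ and $a_0\bar b$ each appear alone as a coefficient, which gives $|b|$. Next, $F=z^k\bar ba-ba^*$ is the square root of $R^2-4z^k|b|^2aa^*$ with $F(0)=-R(0)\neq0$, and $R+F$ gives $a$.

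### 3.3. Stability of Noisy Phase Retrieval with a Guard Band

For $g\ge1$ and $n\ge2g+1$, consider
$$D=[g,n-g-1]\cup\{n,2n+1\},\qquad M=3n+2=3N+6g-4. \tag{9}$$
Norms of polynomials refer to their coefficients, and $[\,\cdot\,]_k$ is the coefficient of $z^k$.

**Theorem 3.** *Consider the sampler (9). Let $\|\mathbf x\|_2=1$ and $|x_g|,|x_n|,|x_{2n+1}|\ge\gamma>0$. Suppose that each measurement (1) has an error of at most $\eta\le\gamma^2/4$. Then every $\tilde{\mathbf x}$ that fits each noisy measurement within $\eta$ satisfies*
$$\min_\phi\|\tilde{\mathbf x}-e^{j\phi}\mathbf x\|_2\le c_1\left(3\sqrt N/\gamma^2\right)^{N/g+5}\eta,$$
*where $c_1$ is a universal constant.*

*Proof.* Identity (5) holds with $t=0$. Let $\Delta$ denote the change of a quantity from $\mathbf x$ to $\tilde{\mathbf x}$. Parseval's identity gives $\|\Delta T\|_2,\|\Delta R\|_2\le2\eta$. In particular, $\|\tilde{\mathbf x}\|_2^2\le7/6$.

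The coefficients $[T]_g=a_g\bar a_n$, $[R]_0=b\bar a_n$ and $[R]_g=a_g\bar b$ change by a relative amount of at most $\rho=2\eta/\gamma^2\le1/2$. Since $|b|^2=|[R]_0[R]_g/[T]_g|$, the ratio $|\tilde b|^2/|b|^2$ is at least $1/6$ and lies within $7\rho$ of one.

Rotate both signals so that $b,\tilde b>0$, and put $c=ba$, $\tilde c=\tilde b\tilde a$. Then $R=c+c^*$ and $\Pi:=cc^*=b^2T-b^4z^n$. Expanding gives
$$(\tilde c-c)(\tilde c^*-c)=\Delta\Pi-c\,\Delta R. \tag{10}$$
As $\|T\|_2,\|c\|_1\le\sqrt N$, the right side has $l_2$ norm $O(\sqrt N\rho)$.

The guard band gives $\tilde c^*-c=[\tilde R]_0(1-E)$, where $z^g$ divides $E$. Moreover, $|[\tilde R]_0|\ge\gamma^2/2$ and $\|E\|_1\le\Lambda:=3\sqrt N/\gamma^2$. Multiply (10) by $\sum_{k\le n/g}E^k$ and reduce modulo $z^{n+1}$. This yields
$$\|\tilde c-c\|_2=O(\Lambda^{n/g+2}\eta).$$
Finally, $\tilde a-a=(\tilde c-c)/\tilde b+(b/\tilde b-1)a$. The claim follows from $1/\tilde b\le\Lambda$ and $n/g\le N/g+2$. □

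With $g=\lfloor\epsilon N/6\rfloor\ge1$, the size is at most $(3+\epsilon)N$ and the exponent is $O(1+1/\epsilon)$.

## 4. LOWER BOUNDS

The following observation underlies Finkelstein's bound for the recovery of all signals [3].

**Lemma 2.** *Suppose that the measurements $|\mathbf f_i^H\mathbf x|^2$, $1\le i\le M$, determine every signal in an open set containing $\mathbf u\ne\mathbf 0$. Then the real linear map*
$$J_{\mathbf u}\mathbf v=\left(\operatorname{Re}\big(\overline{\mathbf f_i^H\mathbf u}\;\mathbf f_i^H\mathbf v\big)\right)_{i}$$
*has kernel $j\mathbb R\mathbf u$ and rank $2N-1$. In particular, at most $M-2N+1$ measurements vanish at $\mathbf u$.*

*Proof.* If $J_{\mathbf u}\mathbf v=0$, the signals $\mathbf u\pm\varepsilon\mathbf v$ have equal measurements. For small $\varepsilon$ they must agree up to a phase. Hence $\mathbf u\mathbf v^H+\mathbf v\mathbf u^H=0$, which means $\mathbf v\in j\mathbb R\mathbf u$. □

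**Theorem 4.** *Let $N\ge3$ and $0\le t<N$.*

(a) $M^\star(N,t)\ge3N-2$.

(b) $M^\star(N,t)>3N+t-5-2\log_2N$.

(c) *Any $M$ vectors, Fourier or not, that determine all signals with three prescribed entries non zero satisfy $M\ge3N-2$.*

*Proof.* Let $W_t$ be the space of signals with $x(z_i)=0$ for $0\le i<N-1-t$. These equations form a Vandermonde system in the distinct nodes $e^{j2\pi d/M}$, $d\in D$. Hence $\dim W_t=t+1$, and every non zero vector in $W_t$ has at most $t$ zeros.

(a) Apply Lemma 2 to a generator of $W_0$.

(b) We may assume $t\ge1$. We use the integrality method for immersions of projective spaces [14], which was brought to phase retrieval in [5].

For a unit vector $\mathbf u\in W_t$, delete the $N-1-t$ rows of $J_{\mathbf u}$ that define $W_t$, and append the row $\operatorname{Im}(\mathbf u^H\mathbf v)$. By Lemma 2, the result is an injection $\mathbb C^N\to\mathbb R^{M-N+t+2}$. Its value does not change when $\mathbf u$ and $\mathbf v$ are multiplied by a common phase.

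We thus obtain an embedding of $H^{\oplus N}$ in a trivial real bundle over $\mathbb P(W_t)=\mathbb{CP}^t$. Here $H$ is a line bundle whose Chern class $\xi$ generates the second cohomology. Let $\nu$ be the complement. After adding at most one trivial line, it has even rank $2r\le M-3N+t+3$.

We use two standard facts [15]. First, an oriented real bundle of rank $2r$ whose class $w_2$ lifts to an integral class $\kappa$ has a complex spinor bundle with Chern character $e^{\kappa/2}\prod_{i=1}^r2\cosh(\theta_i/2)$, where $\prod(1+\theta_i^2)$ is its Pontryagin class. Second, Chern characters on $\mathbb{CP}^t$ are integer combinations of $1,\omega,\dots,\omega^t$, where $\omega=e^\xi-1$.

For $\nu$, the Pontryagin class is $(1+\xi^2)^{-N}$, and we may take $\kappa=-N\xi$. The character is
$$2^r\left(e^{\xi/2}\cosh(\xi/2)\right)^{-N}=2^r(1+\omega/2)^{-N}.$$
Its coefficient of $\omega^t$ shows that $2^{r-t}\binom{N+t-1}{t}$ is an integer. By Kummer's theorem, any power of two dividing this binomial coefficient is at most $N+t-1<2N$. Hence $r>t-\log_2(2N)$, which gives (b).

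(c) Let $\mathcal A$ be the set of signals in question. Choose a minimal intersection $W$ of hyperplanes $\mathbf f_i^\perp$ that meets $\mathcal A$, allowing $W=\mathbb C^N$. If $\dim W=1$, Lemma 2 gives the bound.

Otherwise, minimality implies that each $\mathbf f_i^H$ restricts on $W$ to a multiple of one of the three coordinates. Take a plane in $W$ that meets $\mathcal A$. If the three coordinates vanish at some $\mathbf v\neq\mathbf 0$ in this plane, then $\mathbf v$ contradicts Lemma 2. If not, they satisfy exactly one linear relation there, which we make real by multiplying them by phases. The plane then has a basis $\mathbf u\in\mathcal A$, $\mathbf u'$ on which all three are real. Now $\mathbf v=j\mathbf u'$ contradicts Lemma 2. □

*Remark 2.* Theorems 2 and 4 give
$$3N-2\le M^\star(N,0)\le3N-1\qquad(N\ge4),$$
$$M^\star(N,t)=3N+\Theta(t)\qquad\big(4\log_2N+10\le t\le(N-2)/6\big).$$
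By Remark 1, if $M\ge11$ and $M\not\equiv1\pmod3$, the largest support on which an $M$-point DFT determines all signals without zeros has exactly $\lceil M/3\rceil$ elements. By (c), no measurement design with the guarantee of (4) can save more than one measurement.

The number $4N-5$ is also the size of the difference set of the PNFS. The next theorem identifies what is needed to reduce it.

**Theorem 5.** *Let $\{0,L\}\subset D\subset[0,L]$, $|D|=N\ge3$, and $\sigma=|D\cap(L-D)|$. If $|x(z)|$ on the whole unit circle determines every signal without zeros, then $\sigma\le N-1$ and*
$$|D-D|\ge4N-3-\sigma. \tag{11}$$

*Proof.* If $\sigma=N$, conjugate reversal gives an ambiguity. Hence $\sigma\le N-1$. Put $m=2N-\sigma-2$. We construct a signal with no zero entry and $m$ roots on the circle.

Consider $u(z)=z^L-1+h(z)$, where $h$ is small and supported in $D'=D\setminus\{L\}$. Near each $\zeta_k=e^{j2\pi k/L}$, this polynomial has a simple root $r_k(h)$, and
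$$\log|r_k(h)|=-\tfrac1L\operatorname{Re}h(\zeta_k)+O(\|h\|^2).$$

On the $L$-th roots of unity, the functions $\operatorname{Re}h$ are exactly the real functions with spectrum in $D'\cup(-D')$ modulo $L$. This spectrum has $m+1$ elements. By the Vandermonde property, evaluation at $\zeta_0,\dots,\zeta_{m-1}$ maps these functions onto $\mathbb R^m$. Its kernel is spanned by a function $\psi$ whose $m+1$ Fourier coefficients are all non zero.

The equations $|r_k(h)|=1$, $0\le k<m$, therefore define a manifold near $h=0$. Its tangent space consists of those $h$ with $\operatorname{Re}h\in\mathbb R\psi$ on the $L$-th roots of unity.

No coordinate $h_d$ with $d\in D\setminus\{0,L\}$ vanishes identically on this tangent space. If $L-d\notin D$, then $h_d$ is twice a Fourier coefficient of $\operatorname{Re}h$. If $L-d\in D$, the space contains $j(z^d+z^{L-d})$. Moving along a curve with generic tangent therefore gives the required $u$.

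Let $\mathcal T$ be the space of real trigonometric polynomials with spectrum in $D-D$. It contains every $\operatorname{Re}h$. Thus evaluation at $\zeta_0,\dots,\zeta_{m-1}$ maps $\mathcal T$ onto $\mathbb R^m$, and so does evaluation at the nearby roots of $u$.

The map $v\mapsto\operatorname{Re}(\bar uv)\in\mathcal T$ has rank $2N-1$, by the proof of Lemma 2, and its image vanishes at these roots. Hence $|D-D|=\dim\mathcal T\ge2N-1+m$, which is (11). □

*Remark 3.* The PNFS has $\sigma=2$ and attains (11), so it is optimal among arrays that meet their mirror image only at the ends. Among all arrays, the minimum of $|D-D|$ is exactly $3N-1$ for even $N\ge4$. Indeed, $|D-D|$ is odd and at least $3N-2$. Conversely, doubling the exponents (4) modulo the odd number $3N-1$ only permutes the measurements. The resulting array $\{0,2,\dots,2N-6\}\cup\{N-1,2N-2\}$ has at most $2N-1$ even lags and $N$ odd lags.

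## 5. NUMERICAL EXAMPLE

For $N=5$, the sampler (4) has $D=\{0,1,2,4,9\}$ and $M=14$. Let $a=1+2z+z^2+jz^4$ and $b=1$.

Step 1 gives $T_0=-j$, $T_1=-2j$ and
$$R=(1-j)+2z+2z^2+2z^3+(1+j)z^4.$$
Step 2 gives $V=-j$, and Step 3 gives $(Q,b)=(2,1)$ up to a phase. The root of (7) with linear coefficient $2$ is
$$F=(1+j)+2z-2z^3+(j-1)z^4,$$
and $(R+F)/2=a$.

## 6. CONCLUSION

The size $4N-5$ of the PNFS can be reduced to $3N-1$ for signals without zeros, and not below $3N-2$. Tolerating $t$ zeros costs $\Theta(t)$ further measurements in the range of Remark 2. The gap of one measurement remains open, as does the best constant in front of $t$. Polynomial stability has been proved only for the guard band variant.
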